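# UNIQUENESS IN SINGLE-SOURCE SEISMIC TOMOGRAPHY: SMOOTH LAMÉ COEFFICIENTS FROM CONVERTED WAVES UNDER GEOMETRIC CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give geometric conditions under which the seismograms of one earthquake determine both Lamé coefficients of a smooth three-dimensional body at rest. The density is known, and the coefficients are known outside a target that neither contains nor encloses the source. Data are recorded on an arbitrary open set outside the target for a sufficiently long finite time. We assume that the surface is strictly convex for P rays and that the target avoids the cut locus and the nodal directions of the source. We also assume that the vector field $\nabla\tau\times\nabla(\mu^2/\rho)$ is nontrapping in the target, where $\tau$ is the P travel time. These conditions concern only the true material. The competing smooth material need not be close to it, and the source may be unknown. If the Poisson's ratio is prescribed, the nontrapping condition can be dropped and the result also holds in two dimensions. The proof combines a Carleman estimate with a microlocal analysis of P-to-S converted waves.

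**Key words.** seismic tomography, elastic wave equation, single measurement, Lamé coefficients, mode conversion, Carleman estimate

**AMS subject classifications.** 35R30, 35L53, 74J25, 86A15

## 1. Introduction.

An earthquake cannot be repeated, and neither its position nor its mechanism can be chosen. It is therefore natural to ask how much of the subsurface is fixed by the seismograms of one event.

Boehm and Ulbrich [2] use a single source in two of their three numerical experiments. One is a joint inversion for both Lamé coefficients, and the other prescribes the Poisson's ratio. They prove that the regularized problem has solutions, and they propose bounds on the Poisson's ratio to control quantities that the data may fail to resolve. Whether such data identify the material is left open.

With infinitely many sources, the wave speeds are determined under conditions on the rays [21, 24], and the static problem has recently been solved [20], see also [6]. Single-measurement results for the Lamé coefficients [1, 14] follow Bukhgeim and Klibanov [3]. They need an initial displacement that is nondegenerate throughout the unknown region, which excludes a body at rest.

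For scalar equations at rest, two opposite plane waves determine a potential [22]. Results for the wave speed from one wave assume smallness [18, 23], compare with a constant speed [19], or replace derivatives by finite differences [15]. A source made of infinitely many points is used in [10]. The closest work is by Lassas, Ma, Oksanen, Salo and Zhai [17]. They solve the linearized elastic problem at a homogeneous background. They also show, with a stability estimate and unknown density, that one P wave and one S wave distinguish a homogeneous material from all nearby isotropic ones.

We prove global uniqueness for the nonlinear problem with one point source (Theorem 4.2). The density $\rho$ is known, and the smooth coefficients $\lambda,\mu$ are unknown in a target $D\subset\mathbb R^3$ that neither contains nor encloses the source. The surface must be strictly convex for P rays. The first arrival must have a smooth travel time $\tau$ and a nonzero amplitude in $D$. Finally, no integral curve of
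$$Y=\nabla\tau\times\nabla(\mu^2/\rho) \tag{1.1}$$
may stay in $D$. Then a sufficiently long record on any open set outside $D$ determines $\lambda$ and $\mu$ among all smooth materials. For a prescribed Poisson's ratio the condition on $Y$ is unnecessary, and two dimensions are included (Theorem 4.3). We do not assume smallness, a convex foliation, or anything about the S rays. We know of no earlier global result of this kind for the elastic wave equation.

The proof uses the waves converted from P to S, which seismologists observe as receiver functions [16]. The P front is spacelike for S waves, a fact used for the linearized problem in [17]. A difference of two materials therefore prescribes Cauchy data for the converted wave, and we can strip layers from the side on which the P wave leaves the target.

A variation of $\mu$ radiates like a force along the ray. A variation of $\lambda$ radiates no S wave to leading order. At the next order it acts like a force along $\nabla(\mu^2/\rho)$, in accordance with the classical theory of P–S coupling [4, 11]. The two S polarizations separate these forces. The determinant of the resulting system is the symbol of $Y$, which can be inverted with an exponential weight.

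Section 2 fixes the setting and describes the first arrival. Section 3 contains the local uniqueness theorem. In section 4 we deduce the global results and the convergence of regularized solutions. Section 5 gives examples, including one of nonuniqueness.

## 2. Analysis of the incident wave.

**2.1. Setting and assumptions.** Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain with smooth boundary, and fix a positive density $\rho\in C^\infty(\bar\Omega)$. A *material* is a pair $\lambda,\mu\in C^\infty(\bar\Omega)$ with $\mu>0$ and $d\lambda+2\mu>0$. The displacement solves
$$Pu:=\rho u_{tt}-\nabla\cdot\big(\lambda(\nabla\cdot u)I+2\mu\,\varepsilon(u)\big)=f\quad\text{in }\Omega\times\mathbb R, \tag{2.1}$$
with zero traction on $\partial\Omega$ and $u=0$ for $t<0$. Here $\varepsilon(u)$ is the symmetric gradient. The source is
$$f=-r(t)\,\nabla\cdot(M\delta_y), \tag{2.2}$$
with a real symmetric moment tensor $M\ne0$ and a nonzero wavelet $r\in L^1_{\rm loc}(\mathbb R)$ that vanishes for $t<0$. We set $t_*=\inf\operatorname{supp}r$. Let $G$ be the solution for $r=\delta_0$, so that $u=r*G$.

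The slownesses are $n_p=(\rho/(\lambda+2\mu))^{1/2}$ and $n_s=(\rho/\mu)^{1/2}>n_p$. We write $\tau(x)$ for the distance from $y$ to $x$ in the metric $n_p^2dx^2$.

The target $D\subset\Omega$ is the closure of an open set with smooth boundary. We require that $\Omega\setminus D$ is connected and contains $y$. Data are observed on a nonempty open set $\Omega^\delta\subset\Omega\setminus D$.

ASSUMPTION 1.

(A1.1) $\partial\Omega$ is strictly convex in the metric $n_p^2dx^2$.

(A1.2) Every $x\in D$ is joined to $y$ by a unique shortest P ray, and $x$ is not conjugate to $y$ along it.

(A1.3) The take-off direction $\omega$ of each of these rays satisfies $\omega\cdot M\omega\neq0$.

By (A1.1), shortest paths between interior points are rays in $\Omega$. By (A1.2), $\tau$ is smooth near $D$ and $|\nabla\tau|=n_p$ there. Condition (A1.3) is automatic for an explosion, $M=I$. For the joint inversion we need one more condition.

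ASSUMPTION 2. We have $d=3$, and there is a smooth function $g$ near $D$ with $Y\cdot\nabla g>0$ on $D$, where $Y$ is given by (1.1).

REMARK 2.1. Such a function exists if and only if $D$ contains no complete integral curve of $Y$ [7, Theorem 6.4.1]. These curves are the intersections of the wave fronts with the level sets of $\mu^2/\rho$.

A *competitor* is any material $(\tilde\lambda,\tilde\mu)$ that equals $(\lambda,\mu)$ on $\Omega\setminus D$. Quantities belonging to it carry a tilde. In particular, $\tilde G$ is its impulse response for the same $y$ and $M$. A competitor inherits (A1.1), but need not satisfy any of the other conditions.

**2.2. First arrivals and unique continuation.** We use geometrical optics for the Lamé system in the following form, see [4, 5, 21, 24]. In $\Omega\setminus\{y\}$, the wave front set of $G$ is a union of P and S null bicharacteristics. Consider the P ray with take-off direction $\omega$, up to its first contact with $\partial\Omega$. Microlocally along this ray, $G$ is a classical Lagrangian distribution. Its principal symbol is longitudinal and equals $\omega\cdot M\omega$ times a nonvanishing factor.

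LEMMA 2.2. *(i) Under (A1.1), $G=0$ for $t<\tau(x)$, and $(x,\tau(x))\in\operatorname{supp}G$ for every $x\in\Omega$.*

*(ii) Let Assumption 1 hold, let $k\geq 1$ be an integer, and let $u=t_+^{k+(d+1)/2}*G$. For $x$ near $D$ and small $|t|$,*
$$\varepsilon(u)(x,\tau(x)+t)=\frac{t_+^k}{k!}S(x,t),\qquad S(x,0)=a(x)\,\nabla\tau\otimes\nabla\tau, \tag{2.3}$$
*where $S$ is smooth and $a$ has no zeros.*

*Proof.* The first claim in (i) is finite speed of propagation. The directions with $\omega\cdot M\omega\ne0$ are dense, and their rays carry singularities. Since the singular support is closed, it contains the shortest ray to $x$, which stays in $\Omega$. This proves (i).

For (ii), follow a bicharacteristic of $WF(G)$ backwards from $(x,\tau(x))$. It cannot enter the region $t<\tau$. As $\tau$ is smooth at $x$ and $n_s>n_p$, it must belong to the shortest P ray. Near this point, $G$ is therefore a classical conormal distribution for $t=\tau(x)$, supported on one side.

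Hence $G\sim\sum_{j\ge0}a_j(x)\chi_+^{j-(d+1)/2}(t-\tau)$, where $\chi_+^b(t)=t_+^b/\Gamma(b+1)$, see [13, §18.2]. The leading coefficient $a_0$ is a nonzero multiple of $\nabla\tau$. After convolution, $u$ is $(t-\tau)_+^{k+1}$ times a smooth function that is a nonzero multiple of $\nabla\tau$ on the front. Differentiation gives (2.3). ∎

We also use the global Holmgren form of the unique continuation theorem in [8]. Distributional solutions are reduced to smooth ones by mollification in time.

THEOREM 2.3 ([8]). *Let $O_0\subset O\subset\Omega$ be open and nonempty, with $O$ connected. Suppose that $Pw=0$ in $O\times(-\infty,T)$ and $w=0$ in $O_0\times(-\infty,T)$. Then $w=0$ near every $(x,t)$ with $t+d_s(x,O_0)<T$. Here $d_s$ is the distance within $O$ in the metric $n_s^2dx^2$.*

## 3. Local uniqueness from converted waves.

Throughout this section Assumption 1 holds and a competitor is fixed. We set $h=(h_\lambda,h_\mu)=(\tilde\lambda-\lambda,\tilde\mu-\mu)$.

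ASSUMPTION 3. Let $x_0\in D$, let $\psi$ be smooth near $x_0$ with $\psi(x_0)=0$, and put $\nu=\nabla\psi(x_0)$.

(A3.1) At $x_0$ we have $|\nu-\nabla\tau|\le n_p^2/(2(n_p+n_s))$.

(A3.2) There is $t_1>\tau(x_0)$ such that $h(x)=0$ and $\tilde G(x,t)=G(x,t)$ for all $t<t_1$ and all $x$ near $x_0$ with $\psi(x)>0$.

In particular, $\nu\cdot\nabla\tau\ge n_p^2/2$ at $x_0$, and $h$ vanishes to infinite order there. We define the constants
$$A=n_s^2-n_p^2,\qquad \gamma_1=\frac{n_p^2}{4A},\qquad \gamma_2=\frac{2|\nu|}{n_s-n_p},$$
all evaluated at $x_0$. The spatial weight is
$$\phi=\psi+\beta\psi^2-|x-x_0|^2,$$
where $\beta>0$ will be fixed in Lemma 3.2.

**3.1. The forward shear root.** For $\xi\in\mathbb R^d$, $\theta\ge0$ and $\kappa\in\mathbb C$, set
$$\begin{aligned} z&=i\xi-\theta\nabla\phi, & \eta&=z-\kappa\nabla\tau,\\ \pi_s&=\rho\kappa^2-\tilde\mu\,\eta\cdot\eta, & \pi_p&=\rho\kappa^2-(\tilde\lambda+2\tilde\mu)\,\eta\cdot\eta. \end{aligned} \tag{3.1}$$
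The dot product is bilinear.

LEMMA 3.1. *Let $(\xi_0,\theta_0)\neq0$ with $\theta_0\ge0$. At $(x_0,\xi_0,\theta_0)$, the polynomial $\pi_s$ has a zero $\kappa_0\neq0$ at which $\pi_p\ne0$ and $\nabla\tau\cdot\eta\neq0$. It has the following properties.*

*(i) If $\theta_0>0$, then $2\gamma_1\le\operatorname{Re}\kappa_0/\theta_0\le\gamma_2/2$.*

*(ii) If $\theta_0=0$, then $\kappa_0$ is simple. It extends to a smooth zero $\kappa_+(x,\xi,\theta)$ that is purely imaginary for $\theta=0$. Moreover, $2\gamma_1\le\partial_\theta\kappa_+\le\gamma_2/2$ at $(x_0,\xi_0,0)$.*

*Proof.* At $x_0$ we have $\pi_s/\mu=A\kappa^2+2(z\cdot\nabla\tau)\kappa-z\cdot z$. The zeros are
$$\kappa=\frac{-z\cdot\nabla\tau+\varrho}{A},\qquad \varrho^2=q(z):=(z\cdot\nabla\tau)^2+A\,z\cdot z .$$
For real $\xi$, the form $q$ is positive definite and $q(\xi)\le n_s^2|\xi|^2$. We write $q(\cdot,\cdot)$ for its bilinear form.

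Let $\theta_0>0$ and choose $\operatorname{Re}\varrho\ge0$. Then
$$2(\operatorname{Re}\varrho)^2=|q(z)|+\operatorname{Re}q(z)\le2\theta_0^2\,q(\nu).$$
Hence $\nu\cdot\nabla\tau\le A\operatorname{Re}\kappa_0/\theta_0\le(n_p+n_s)|\nu|$, which gives (i). Furthermore,
$$\operatorname{Re}(\nabla\tau\cdot\eta)=-\theta_0\,\nu\cdot\nabla\tau-n_p^2\operatorname{Re}\kappa_0<0 .$$

Let $\theta_0=0$. Choose $\varsigma=\pm1$ with $\varsigma\,\xi_0\cdot\nabla\tau\ge0$, and take $\varrho=-i\varsigma\sqrt{q(\xi_0)}$. The zero is simple, and both $i\varsigma\kappa_0$ and $-i\varsigma\,\nabla\tau\cdot\eta$ are positive. The zeros remain imaginary for $\theta=0$ and $x$ near $x_0$, because $\tilde n_s>n_p$ there. Differentiation yields
$$A\,\partial_\theta\kappa_+=\nu\cdot\nabla\tau+\varsigma\,q(\xi_0,\nu)/\sqrt{q(\xi_0)}.$$
Since $q(\xi_0,\nabla\tau)=n_s^2\,\xi_0\cdot\nabla\tau$, this number lies between $n_p^2-(n_p+n_s)|\nu-\nabla\tau|$ and $(n_p+n_s)|\nu|$. Now (A3.1) gives (ii).

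In both cases $\eta\cdot\eta=n_s^2\kappa_0^2\ne0$, so $\pi_p=-(\lambda+\mu)\,\eta\cdot\eta\neq0$. ∎

**3.2. A weighted estimate.** In the rest of this section, $u$ and $\tilde u$ are the waves with wavelet $t_+^{k+(d+1)/2}$. We fix $k\ge3$ so large that both are $C^3$ near $(x_0,\tau(x_0))$. This is possible because the convolution supplies any number of time derivatives, and elliptic regularity converts them into space derivatives away from $y$. The difference $w=\tilde u-u$ satisfies
$$\tilde Pw=F:=\nabla\cdot\big(h_\lambda(\nabla\cdot u)I+2h_\mu\,\varepsilon(u)\big). \tag{3.2}$$

We now write $t'$ for the original time and use $t=t'-\tau(x)$ as time variable. Thus $F=0$ for $t<0$. For $s\ge1$, let $\|v\|_{j,s}=\|(s^2-\Delta)^{j/2}v\|_{L^2(\mathbb R^d)}$.

LEMMA 3.2. *There are $\beta>0$, $t_0>0$ and a ball $B$ around $x_0$ such that the following holds for $\gamma\in\{\gamma_1,\gamma_2\}$. On the supports of $w$ and $F$ in $B\times(-2t_0,2t_0)$,*
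$$\phi-\gamma t\le-|x-x_0|^2-\gamma_1|t|, \tag{3.3}$$
*and $\phi\le-|x-x_0|^2$ on $B\cap\operatorname{supp}h$. If $\chi\in C_c^\infty(B)$ equals one near $x_0$, then there are $c,C>0$ such that, for large $s$,*
$$\big\|e^{s(\phi-\gamma t)}\chi w\big\|_{H^1(B\times(-t_0,t_0))}\le C\big\|e^{s\phi}\chi h\big\|_{2,s}+Ce^{-cs}. \tag{3.4}$$

*Proof. Step 1: support.* Let $x$ be near $x_0$ with $\psi(x)>0$. If $\tilde\tau(x)<\tau(x)$, then $\tilde G=G=0$ near $(x,\tilde\tau(x))$ in the original time. This contradicts Lemma 2.2(i) for the competitor. By continuity, $\tilde\tau\ge\tau$ on $\{\psi\ge0\}$ near $x_0$.

If $\psi(x)<0$, follow the flow of $\nabla\tau$ from $x$ to a point $x_+$ with $\psi(x_+)=0$. This path has length $O(|\psi(x)|)$, and $\tilde n_p-n_p=O(|\psi(x)|)$ on it. Therefore
$$\tilde\tau(x)\ge\tilde\tau(x_+)-\int_x^{x_+}\tilde n_p\,|dx|\ge\tau(x)-C\psi(x)^2 .$$
Near $(x_0,0)$, the support of $w$ thus lies in $\{\psi\le0,\ t\ge-C\psi^2\}$. For any $\beta$, the pointwise bounds follow once $B$ is so small that $(\beta+2C\gamma_2)\psi^2\le|\psi|$ on $B$.

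*Step 2: the scalar estimate.* We recall Hörmander's theorem [12, Chapter VIII]. Let $p$ be a real second-order principal symbol, let $\Phi$ be real with nonvanishing gradient, and put $\zeta=\Xi+is\nabla\Phi$ with $\Xi$ real. Suppose that
$$\Phi''(\partial_\zeta p,\overline{\partial_\zeta p})+s^{-1}\operatorname{Im}\big(\partial_{x,t'}p\cdot\overline{\partial_\zeta p}\big)>0 \tag{3.5}$$
whenever $s\ge0$, $|(\Xi,s)|=1$ and $\operatorname{Re}p=s^{-1}\operatorname{Im}p=0$. The quotients are extended continuously to $s=0$. Then, for large $s$ and functions $U\in C^2$ supported in a fixed compact set,
$$s^3\|e^{s\Phi}U\|^2+s\|e^{s\Phi}\nabla_{x,t'}U\|^2\le C\|e^{s\Phi}p(x,t',D)U\|^2. \tag{3.6}$$

We take $\Phi=\phi+\gamma\tau-\gamma t'$ and $p=\zeta_x\cdot\zeta_x-n^2\zeta_t^2$, where $n$ is $\tilde n_p$ or $\tilde n_s$. At $x_0$, the left side of (3.5) is $8\beta|\nu\cdot\zeta_x|^2$ plus a continuous term independent of $\beta$. By compactness, it suffices to show that $\nu\cdot\zeta_x\neq0$ on the set in question.

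For $s>0$ we have $\operatorname{Im}(\nu\cdot\zeta_x)=s\,\nu\cdot(\nu+\gamma\nabla\tau)>0$. For $s=0$ and $\Xi=(\xi,\xi_t)$, the conditions are
$$|\xi|=n|\xi_t|\ne0,\qquad \xi\cdot(\nu+\gamma\nabla\tau)+\gamma n^2\xi_t=0 .$$
If $\nu\cdot\xi=0$, they give $|\xi\cdot\nabla\tau|=n|\xi|\ge n_p|\xi|$. Then $\xi$ is parallel to $\nabla\tau$, which contradicts $\nu\cdot\nabla\tau>0$. Hence (3.5) holds at $x_0$ for large $\beta$, for both $\gamma$ and both $n$. It persists on a small ball $B$ and does not depend on time.

*Step 3: the system.* As in [8], let $U=(w,\nabla\cdot w,\operatorname{curl}w)$. Divide (3.2) by $\rho$, take divergence and curl, and use $\Delta w=\nabla(\nabla\cdot w)-\operatorname{curl}\operatorname{curl}w$. Each component $U_j$ then satisfies
$$|(n^2\partial_{t'}^2-\Delta)U_j|\le C\big(|U|+|\nabla_xU|+|F|+|\nabla_xF|\big)$$
with one of the two slownesses $n$.

Apply (3.6) to $\chi(x)\chi_1(t)U_j$, where $\chi_1\in C_c^\infty(-2t_0,2t_0)$ equals one on $[-t_0,t_0]$. After summation over $j$, the terms $U$ and $\nabla_xU$ are absorbed for large $s$. By (3.3), all terms with derivatives of the cutoffs are $O(e^{-cs})$. Finally, $F$ vanishes for $t<0$, and $|F|+|\nabla_xF|$ is bounded by the derivatives of $h$ up to order two. This gives (3.4). ∎

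**3.3. Selection of a frequency scale.** From now on we suppose that $x_0\in\operatorname{supp}h$, and we aim at a contradiction.

Choose $\chi_2\in C_c^\infty(1/2,2)$ with $\sum_j\chi_2(2^{-j}\,\cdot)=1$ on $(0,\infty)$. For dyadic $\sigma$, put $\Delta_\sigma=\chi_2(\sqrt{s^2-\Delta}/\sigma)$. This operator vanishes unless $\sigma>s/2$. Define
$$N=\max_\sigma\ \sigma^3\big(\|\Delta_\sigma(e^{s\phi}\chi h_\lambda)\|+\sigma\|\Delta_\sigma(e^{s\phi}\chi h_\mu)\|\big),$$
and let $\sigma=\sigma(s)$ be a maximizer. Then
$$\|e^{s\phi}\chi h\|_{2,s}\le CN,\qquad \sigma N\le C\|e^{s\phi}\chi h\|_{5,s}\le Cs^5 .$$
Since $x_0\in\operatorname{supp}h$ and $\phi(x_0)=0$, we have $N\ge e^{-o(s)}$. Consequently $\sigma\le e^{o(s)}$.

We set $\hbar=1/\sigma$ and $\theta=s\hbar$, and pass to a sequence $s\to\infty$ along which $\theta\to\theta_0\in[0,2]$. The preceding bounds show that
$$\hbar/\theta\to0,\qquad e^{-cs}(1+N^{-1})=O(\hbar^\infty)\quad\text{for every }c>0. \tag{3.7}$$
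The normalized unknowns are
$$H_\lambda=\frac{\sigma^3}{N}e^{s\phi}\chi h_\lambda,\qquad H_\mu=\frac{\sigma^4}{N}e^{s\phi}\chi h_\mu,\qquad W=\frac{\sigma^3}{N}e^{s\phi}\chi w .$$

We use the semiclassical Weyl calculus in $x$ [27], with $\theta$ as a parameter. A statement holds *microlocally* at $(x_0,\xi_0)$ if it holds after applying any operator whose symbol has compact support in a sufficiently small fixed neighborhood of this point.

The vector $H=(H_\lambda,H_\mu)$ satisfies
$$\|\Delta_\sigma H_\lambda\|+\|\Delta_\sigma H_\mu\|=1. \tag{3.8}$$
It is $O(\hbar^{-C})$ in $H^2(\mathbb R^d)$, and it is $O(\hbar^\infty)$ outside any neighborhood of $x_0$. By the maximality of $\sigma$,
$$H=O(1)\ \text{ microlocally at }(x_0,\xi_0)\text{ whenever }(\xi_0,\theta_0)\neq0. \tag{3.9}$$

Functions of $(x,t)$ on a subinterval of $(-t_0,t_0)$ are measured in the norm
$$\|V\|_*=\|e^{-\gamma_1st}V\|_{L^2}+\|e^{-\gamma_2st}V\|_{L^2}.$$
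We call $V$ *localized* if $\|V\|_*=O(\hbar^{-C})$ and the part of this norm over $|t|\ge c$ is $O(\hbar^\infty)$ for every $c>0$. By Lemma 3.2 and (3.7), $W$ and $\hbar\partial_tW$ are localized.

The time shift and the weight turn $\hbar\nabla$ into $\mathcal D(\hbar\partial_t)$, where
$$\mathcal D(\kappa)=\hbar\nabla-\theta\nabla\phi-\kappa\nabla\tau$$
has symbol $\eta$. They turn $\hbar^2\tilde P$ into $\mathcal P(\hbar\partial_t)$, where $\mathcal P(\kappa)=A_2\kappa^2+A_1\kappa+A_0$. The coefficients $A_j$ are time-independent differential operators in $x$. From (2.3), (3.2), (3.3) and (3.7) we obtain
$$\begin{aligned} \mathcal P(\hbar\partial_t)W&=\mathcal F+O(\hbar^\infty),\\ \mathcal F&=\hbar\,\mathcal D(\hbar\partial_t)\cdot\Big[\frac{t_+^k}{k!}\big(H_\lambda(\operatorname{tr}S)I+2\hbar H_\mu S\big)\Big]. \end{aligned} \tag{3.10}$$
The principal symbol of $\mathcal P$ is $\pi_sI-(\tilde\lambda+\tilde\mu)\eta\eta^T$. Its inverse is
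$$E_0=\frac1{\pi_s}\Big(I+\frac{\tilde\lambda+\tilde\mu}{\pi_p}\,\eta\eta^T\Big). \tag{3.11}$$

**3.4. The converted wave.** Fix $\xi_0$ with $(\xi_0,\theta_0)\ne0$. All microlocal statements in this subsection refer to $(x_0,\xi_0)$, and we call $(x_0,\xi_0,\theta_0)$ the base point. We begin with an energy estimate.

LEMMA 3.3. *Let $K$ be a matrix operator with principal symbol $i\kappa_r(x,\xi)I+\theta\Lambda(x,\xi,\theta)$, where $\kappa_r$ is real. Suppose that the Hermitian part of $\Lambda$ lies strictly between $\gamma_1$ and $\gamma_2$ at the base point. Let $V$ be a localized $C^1$ function of $t$ on $[0,t_0)$ or on $(-t_0,0]$. If $\hbar\partial_tV-KV=O(\hbar^L)$ microlocally, then $V(0)=O(\hbar^{L-1})$ microlocally.*

*Proof.* Consider first $t\ge0$. Choose scalar symbols $q_j$, $j\geq1$, supported in a fixed small neighborhood of $(x_0,\xi_0)$. We require $q_1=1$ near this point and $q_{j+1}=1$ near $\operatorname{supp}q_j$. Extend them in time by $\partial_tq_j=\{\kappa_r,q_j\}$. For short times their supports remain in the region where the hypotheses hold.

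Let $\chi_3(t)$ be a cutoff to such times that equals one near zero, and put
$$V_j=\chi_3(t)\,e^{-\gamma_1st}\operatorname{Op}(q_j(t))V .$$
By the transport equation, the commutator of $\hbar\partial_t-K$ with $\operatorname{Op}(q_j)$ is $O(\hbar\theta+\hbar^2)=O(\hbar\theta)$. It is microsupported where $q_{j+1}=1$. The derivative of $\chi_3$ contributes $O(\hbar^\infty)$, since $V$ is localized. With norms in $L^2(dx\,dt)$, we get
$$\hbar\partial_tV_j=(K-\gamma_1\theta)V_j+r_j,\qquad \|r_j\|\le C\hbar\theta\|V_{j+1}\|+O(\hbar^L).$$

By Gårding's inequality and $\hbar/\theta\to0$, the Hermitian part of $K-\gamma_1\theta$ is at least $c\theta$ on the microsupport of $V_j$. Take the inner product with $V_j$ and integrate over $t>0$. This yields
$$\hbar\|V_j(0)\|^2+c\theta\|V_j\|^2\le C\theta^{-1}\|r_j\|^2+O(\hbar^\infty).$$
Since $\theta\ge\hbar$, we obtain $\|V_j\|\le C\hbar\|V_{j+1}\|+O(\hbar^{L-1})$. All $V_j$ are $O(\hbar^{-C})$ with the same exponent, so iteration gives $\|V_2\|=O(\hbar^{L-1})$. Then $\|r_1\|=O(\hbar^L)$ and $\|V_1(0)\|=O(\hbar^{L-1})$.

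For $t\le0$ we use the weight $e^{-\gamma_2st}$. The Hermitian part of $K-\gamma_2\theta$ is at most $-c\theta$, and integration over $t<0$ gives the same inequality. ∎

Let $\kappa_0$ be the zero from Lemma 3.1. At zeros $\kappa$ of $\pi_s$ near $\kappa_0$, we define
$$b=\nabla\log(\tilde\mu^2/\rho),\qquad \Pi=I-\frac{\eta\eta^T}{\eta\cdot\eta},$$
and the $d\times2$ matrix
$$\mathcal M_\kappa=a\,\kappa^{-k-1}\,\Pi\,\Big(\frac{n_p^2\,\tilde\mu}{\tilde\lambda+\tilde\mu}\,b,\ \ 2(\nabla\tau\cdot\eta)\nabla\tau\Big). \tag{3.12}$$
Let $\mathcal M$ be the sum of $\mathcal M_\kappa$ over these zeros, counted with multiplicity. There are two summands if $\kappa_0$ is a double zero, which can happen only for $\theta_0>0$.

LEMMA 3.4. *The symbol $\mathcal M$ is smooth near the base point, and $\operatorname{Op}(\mathcal M)H=O(\hbar)$ microlocally.*

*Proof. Step 1: projection onto the shear root.* This is a decoupling in the spirit of Taylor [25]. Let $\Gamma$ be a small circle around $\kappa_0$. At the base point, its closed disc should contain neither $0$, nor a zero of $\pi_p$, nor another zero of $\pi_s$. For $\kappa$ near $\Gamma$, the operator $\mathcal P(\kappa)$ has a microlocal inverse $E(\kappa)$. It is holomorphic in $\kappa$ and has principal symbol (3.11). The operator identities below hold microlocally, up to $O(\hbar^\infty)$.

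With $\mathbf U=(W,\hbar\partial_tW)$ and $\mathbf F=(0,\mathcal F)$, equation (3.10) reads
$$\mathbf A\,\hbar\partial_t\mathbf U=\mathbf B\mathbf U+\mathbf F+O(\hbar^\infty),\qquad \mathbf A=\begin{pmatrix}I&0\\0&A_2\end{pmatrix},\quad \mathbf B=\begin{pmatrix}0&I\\-A_0&-A_1\end{pmatrix}.$$
We do not need $\mathbf A$ to be invertible. The pencil $\kappa\mathbf A-\mathbf B$ has a microlocal inverse $\mathbf E(\kappa)$, whose entries are built from $E(\kappa)$ and polynomials in $\kappa$. In particular, $\mathbf E(\kappa)(0,v)=(E(\kappa)v,\kappa E(\kappa)v)$. For $j\in\mathbb Z$, put
$$R_j=\frac1{2\pi i}\oint_\Gamma\kappa^j\,\mathbf E(\kappa)\,d\kappa .$$
The identity $\mathbf E(\kappa)(\kappa\mathbf A-\mathbf B)=I$ and the resolvent identity on two concentric circles give
$$R_j\mathbf B=R_{j+1}\mathbf A,\qquad R_j\mathbf AR_l=R_{j+l}. \tag{3.13}$$

If $\theta_0=0$, let $\kappa_+$ be the simple zero from Lemma 3.1(ii). If $\theta_0>0$, let $\kappa_+$ be the constant $\kappa_0$. Define
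$$K=R_1\mathbf A+\operatorname{Op}(\kappa_+)(I-R_0\mathbf A).$$
By (3.13), $KR_l=R_{l+1}$. Hence the localized function $Z=R_0\mathbf A\mathbf U$ satisfies
$$\hbar\partial_tZ=KZ+R_0\mathbf F+O(\hbar^\infty). \tag{3.14}$$

We check that Lemma 3.3 applies to $K$. If $\theta_0=0$, then (3.11) has only a simple pole inside $\Gamma$. The principal symbol of $K$ is therefore $\kappa_+I$, and Lemma 3.1(ii) gives the required form.

If $\theta_0>0$, the pole has order at most two at the base point. By (3.13),
$$(K-\kappa_0)^2=\frac1{2\pi i}\oint_\Gamma(\kappa-\kappa_0)^2\,\mathbf E(\kappa)\mathbf A\,d\kappa,$$
and the principal symbol of this operator vanishes there. Thus the principal symbol of $K$ is $\kappa_0I$ plus a nilpotent matrix at the base point. A constant change of basis makes the nilpotent part as small as we like. Lemma 3.1(i) now gives the required form with $\kappa_r=0$.

*Step 2: the value on the front.* Since $\mathbf F=0$ for $t<0$, Lemma 3.3 yields $Z(0)=O(\hbar^\infty)$ microlocally.

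For $t\geq0$, every derivative $\partial_t^l\mathbf F$ is $O(\hbar^{-C})$, with an exponent $C$ independent of $l$. The function
$$Z_L=-\sum_{l=0}^LR_{-l-1}(\hbar\partial_t)^l\mathbf F$$
is therefore localized. It satisfies
$$\hbar\partial_tZ_L-KZ_L=R_0\mathbf F-R_{-L-1}(\hbar\partial_t)^{L+1}\mathbf F+O(\hbar^\infty).$$
Applying Lemma 3.3 to $Z-Z_L$, we find $Z_L(0)=O(\hbar^{L-C})$ microlocally. We fix $L$ large and set
$$\hat{\mathcal F}(\kappa)=\sum_{l=0}^L\kappa^{-l-1}(\hbar\partial_t)^l\mathcal F(0+).$$
The two components of $Z_L(0)$ then give, microlocally,
$$\oint_\Gamma\kappa^jE(\kappa)\hat{\mathcal F}(\kappa)\,d\kappa=O(\hbar^{k+3}),\qquad j=0,1. \tag{3.15}$$

*Step 3: the radiation patterns.* Insert the Taylor expansion of $S$ into (3.10). Using (2.3) and (3.9), we obtain microlocally
$$\hat{\mathcal F}=\hbar^{k+1}\kappa^{-k-1}\Big(\mathcal D(\kappa)X(\kappa)+2\hbar a\,\nabla\tau\,\big(\nabla\tau\cdot\mathcal D(\kappa)\big)H_\mu+O(\hbar^2)\Big). \tag{3.16}$$
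Here the scalar function $X(\kappa)=a\,n_p^2H_\lambda+O(\hbar)$ collects all terms with $H_\lambda$. It is a polynomial in $1/\kappa$.

The first term in (3.16) is an exact gradient. For a scalar function $v$, direct calculation in the original variables gives
$$\begin{aligned} \tilde P\nabla v={}&\nabla\big(\rho v_{t't'}-(\tilde\lambda+2\tilde\mu)\Delta v-2\nabla\tilde\mu\cdot\nabla v\big)\\ &-v_{t't'}\nabla\rho+2(\Delta v)\nabla\tilde\mu+2(\nabla^2\tilde\mu)\nabla v . \end{aligned}$$
After conjugation, this becomes
$$\mathcal P\mathcal D=\mathcal D\mathcal B-\hbar\big(\kappa^2\nabla\rho-2\nabla\tilde\mu\,(\mathcal D\cdot\mathcal D)\big)+O(\hbar^2),$$
where the scalar operator $\mathcal B(\kappa)$ has principal symbol $\pi_p$. Its microlocal inverse is holomorphic in the whole disc bounded by $\Gamma$. Consequently
$$E\mathcal DX=\mathcal D\mathcal B^{-1}X+\hbar E\big(\kappa^2\nabla\rho-2\nabla\tilde\mu\,(\mathcal D\cdot\mathcal D)\big)\mathcal B^{-1}X+O(\hbar^2).$$
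The first term on the right is holomorphic in the disc, so it does not contribute to (3.15).

Divide (3.15) by $\hbar^{k+2}$. Since $\partial_\kappa\pi_s$ is a polynomial of degree one in $\kappa$ with smooth coefficients, we can combine the equations for $j=0$ and $j=1$. We conclude that the operator with symbol
$$\frac1{2\pi i}\oint_\Gamma a\,\kappa^{-k-1}(\partial_\kappa\pi_s)\,E_0\,\Big(n_p^2\,\frac{\kappa^2\nabla\rho-2(\eta\cdot\eta)\nabla\tilde\mu}{\pi_p},\ \ 2(\nabla\tau\cdot\eta)\nabla\tau\Big)\,d\kappa$$
maps $H$ to $O(\hbar)$, microlocally.

This symbol is smooth, and we evaluate it by residues. At a zero of $\pi_s$ we have $\kappa^2=\tilde\mu\,\eta\cdot\eta/\rho$ and $\pi_p=-(\tilde\lambda+\tilde\mu)\,\eta\cdot\eta$. The matrix in parentheses in (3.11) then equals $\Pi$, and
$$\frac{\kappa^2\nabla\rho-2(\eta\cdot\eta)\nabla\tilde\mu}{\pi_p}=\frac{\tilde\mu}{\tilde\lambda+\tilde\mu}\Big(\frac{2\nabla\tilde\mu}{\tilde\mu}-\frac{\nabla\rho}{\rho}\Big)=\frac{\tilde\mu}{\tilde\lambda+\tilde\mu}\,b .$$
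Hence the symbol is $\mathcal M$. ∎

**3.5. The local theorem.**

THEOREM 3.5. *Let Assumptions 1 and 3 hold. Suppose that one of the following conditions is satisfied:*

*(a) $d=3$ and $Y(x_0)\cdot\nu\ne0$.*

*(b) $h_\lambda=b_0h_\mu$ near $x_0$ for a smooth function $b_0$, and $\nu$ is not parallel to $\nabla\tau(x_0)$.*

*Then $h=0$ near $x_0$.*

*Proof.* Suppose that $x_0\in\operatorname{supp}h$, and fix $\xi_0$ with $(\xi_0,\theta_0)\neq0$. We show that $H\to0$ microlocally at $(x_0,\xi_0)$. Note that $v^T\Pi=v^T$ whenever $v\cdot\eta=0$.

In case (a), put $Y_0=\nabla\tau\times b$. At $x_0$ this is a positive multiple of $Y$. We have $Y_0\cdot\eta=Y_0\cdot z$, and therefore
$$\begin{pmatrix}-(\nabla\tau\times\eta)^T\\ (b\times\eta)^T\end{pmatrix}\Pi\,\big(b,\ \nabla\tau\big)=(Y_0\cdot z)\,I_2 .$$
The scalar factors in (3.12) are nonzero by Lemmas 2.2 and 3.1. Hence there is a matrix $\mathcal N_\kappa$, smooth in $(x,\xi,\theta,\kappa)$, with
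$$\mathcal N_\kappa\mathcal M_\kappa=(Y_0\cdot z)\,I. \tag{3.17}$$

In case (b), $H_\lambda=\hbar b_0H_\mu=O(\hbar)$ microlocally. We may thus delete the first column of $\mathcal M$ and replace $H$ by $H_\mu$. Let $Y_0(x)$ be the projection of $\nu$ onto $\nabla\tau(x)^\perp$. The vector $(Y_0\cdot\eta)\nabla\tau-(\nabla\tau\cdot\eta)Y_0$ has zero product with $\eta$, and its product with $\nabla\tau$ is $n_p^2\,Y_0\cdot z$. So (3.17) holds again.

In both cases $Y_0$ is real and $Y_0(x_0)\cdot\nu\neq0$.

If $\theta_0>0$, then $\operatorname{Re}(Y_0\cdot z)=-\theta_0Y_0\cdot\nu\ne0$ at the base point. There $\mathcal M$ is a positive multiple of $\mathcal M_{\kappa_0}$, so it is injective by (3.17). Lemma 3.4 and (3.9) give $H=O(\hbar)$ microlocally.

If $\theta_0=0$, then $\mathcal M=\mathcal M_{\kappa_+}$. Let $Q$ be a scalar cutoff microsupported close to $(x_0,\xi_0)$. By Lemma 3.4, (3.9) and (3.17),
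$$\operatorname{Op}(Y_0\cdot z)\,QH=O(\hbar).$$
The Hermitian part of $\operatorname{Op}(Y_0\cdot z)$ is multiplication by $-\theta\,Y_0\cdot\nabla\phi$. The factor $Y_0\cdot\nabla\phi$ does not vanish near $x_0$. Taking the inner product with $QH$, we obtain $\theta\|QH\|^2\le C\hbar$, that is, $\|QH\|^2\le C/s\to0$.

Finitely many of these neighborhoods cover the compact set $\{x_0\}\times\{1/4\le|\xi|^2+\theta_0^2\le4\}$. Away from $x_0$ we have $H=O(\hbar^\infty)$. A partition of unity now gives $\Delta_\sigma H\to0$, which contradicts (3.8). ∎

## 4. The seismic inverse problem.

**4.1. Global uniqueness.** Let $\ell$ be the supremum over $\Omega\setminus D$ of the distance to $\Omega^\delta$, measured within $\Omega\setminus D$ in the metric $n_s^2dx^2$. It is finite, since this set is connected and has a smooth boundary. Put
$$T_0=t_*+\ell+\Big(1+\max_D\frac{n_s}{n_p}\Big)\max_D\tau .$$
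This time does not depend on the competitor.

We allow the competitor its own source $\tilde f$ of the form (2.2), located at any point $\tilde y\in\Omega\setminus D$. In this section $u$ and $\tilde u$ are the waves generated by $f$ and $\tilde f$. We say that the competitor *fits the data* if
$$\tilde u=u\quad\text{on }\Omega^\delta\times(-\infty,T)\quad\text{for some }T>T_0. \tag{4.1}$$

LEMMA 4.1. *Let Assumption 1 hold and let the competitor fit the data.*

*(i) We have $\tilde f=f$ for $t<T-\ell$.*

*(ii) Suppose that $h\ne0$. Let $g$ be smooth near $D$ and let $\vartheta>0$ be sufficiently small. If $x_0$ maximizes $\tau+\vartheta g$ on $\operatorname{supp}h$, then Assumption 3 holds with $\psi=\tau+\vartheta g-(\tau+\vartheta g)(x_0)$.*

*Proof.* The two operators agree on $\Omega\setminus D$. Removing $y$ and $\tilde y$ does not change distances in this set. By Theorem 2.3, for $t<T-\ell$ the restriction of $\tilde u-u$ to $\Omega\setminus D$ is supported over $\{y,\tilde y\}$.

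Locally it is thus a finite sum of derivatives of Dirac measures in $x$, with distributions in $t$ as coefficients. Suppose that it is nonzero, with highest spatial order $j$. The spatial part of $P$ is elliptic, so $P(\tilde u-u)$ has spatial order $j+2$. But $\tilde f-f$ has order at most one. Hence $\tilde u=u$ on $\Omega\setminus D$ and $\tilde f=f$ for $t<T-\ell$. This proves (i).

By causality, $\tilde u=r*\tilde G$ for $t<T-\ell$. Titchmarsh's theorem [26] states that the infimum of the support is additive under convolution. It gives
$$\tilde G=G\quad\text{on }(\Omega\setminus D)\times(-\infty,T-\ell-t_*).$$

For small $\vartheta$, condition (A3.1) holds at every point of $D$, and $\nabla\tau\cdot\nabla\psi>0$ near $D$. By the choice of $x_0$, we have $h=0$ where $\psi>0$.

Let $x\in D$ with $\psi(x)>0$. The flow line of $\nabla\tau$ from $x$ stays in $\{\psi>0\}$, so it avoids $\operatorname{supp}h$. It leaves $D$ after an S travel time of at most $\max_D(n_s/n_p)\max_D\tau$. Apply Theorem 2.3 in the component of $\Omega\setminus\operatorname{supp}h$ that contains $\Omega\setminus D$. We get $\tilde G=G$ near $x$ for $t<\max_D\tau+T-T_0$. This proves (A3.2). ∎

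THEOREM 4.2 (joint inversion). *Let the true material and source satisfy Assumptions 1 and 2. If a competitor fits the data, then*
$$\tilde\lambda=\lambda\quad\text{and}\quad\tilde\mu=\mu\quad\text{in }\Omega,$$
*and $\tilde f=f$ for $t<T-\ell$.*

*Proof.* Suppose that $h\ne0$, and apply Lemma 4.1 with the function $g$ from Assumption 2. Since $Y\cdot\nabla\tau=0$, we have $Y(x_0)\cdot\nu=\vartheta\,Y\cdot\nabla g(x_0)>0$. Theorem 3.5(a) gives $h=0$ near $x_0$, although $x_0\in\operatorname{supp}h$. ∎

THEOREM 4.3 (constrained inversion). *Let $d=2$ or $3$, and let Assumption 1 hold. Suppose that a competitor fits the data and satisfies*
$$\tilde\lambda-\lambda=b_0\,(\tilde\mu-\mu) \tag{4.2}$$
*for some smooth function $b_0$. Then $\tilde\lambda=\lambda$ and $\tilde\mu=\mu$ in $\Omega$, and $\tilde f=f$ for $t<T-\ell$.*

*Proof.* Suppose that $h\neq0$. Let $\Sigma$ be the level surface of $\tau$, in a neighborhood of $D$, for the value $\max_{\operatorname{supp}h}\tau$. Put $\Sigma_0=\Sigma\cap\operatorname{supp}h$.

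The compact set $\Sigma_0$ is not open in $\Sigma$. Otherwise one of its components would be a closed hypersurface in $D$. Since $\Omega\setminus D$ is connected and reaches $\partial\Omega$, the region enclosed by this hypersurface would lie in $D$. Then $\tau$ would have a critical point in $D$, which is impossible.

We can therefore choose $x_1\in\Sigma\setminus\Sigma_0$ arbitrarily close to $\Sigma_0$. If it is close enough, the chords from $x_1$ to its nearest points in $\Sigma_0$ are not normal to $\Sigma$. Put $g=-|x-x_1|^2$. As $\vartheta\to0$, the maximizers of $\tau+\vartheta g$ on $\operatorname{supp}h$ accumulate only at these nearest points.

For small $\vartheta$, the vector $\nu=\nabla\tau(x_0)+\vartheta\nabla g(x_0)$ is thus not parallel to $\nabla\tau(x_0)$. Lemma 4.1 and Theorem 3.5(b) now contradict $x_0\in\operatorname{supp}h$. ∎

REMARK 4.4. Condition (4.2) holds if both materials have the same Poisson's ratio, which may vary in space. In that case $b_0=\lambda/\mu$. It also holds if they have the same P velocity, with $b_0=-2$, or if both obey one smooth law that expresses $\lambda$ through $x$ and $\mu$.

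**4.2. Convergence of regularized solutions.** We return to the optimization problem of [2]. Let the source be known, with a smooth wavelet that vanishes near $t=0$, and let $y\notin\overline{\Omega^\delta}$.

Let $\mathcal H$ be a Hilbert space that is continuously embedded in the space of $C^\infty$ pairs supported in $D$. Write $u(m)$ for the wave in the material $(\bar\lambda,\bar\mu)+m$, where $(\bar\lambda,\bar\mu)$ is a smooth reference model. Let $\mathcal H_{\rm ad}\subset\mathcal H$ be a closed convex set whose elements define materials. We assume that it contains the true variation $m^\dagger$.

COROLLARY 4.5. *Let Assumption 1 hold and let $T>T_0$. Suppose that Assumption 2 holds, or that all admissible materials have the same Poisson's ratio. Let $\|u^\delta-u(m^\dagger)\|\le\delta$ in $L^2(\Omega^\delta\times(0,T))$, and let $m_\delta$ be a global minimizer of*
$$\tfrac12\|u(m)-u^\delta\|^2+\tfrac\alpha2\|m\|_{\mathcal H}^2$$
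*over $\mathcal H_{\rm ad}$. If $\alpha\to0$ and $\delta^2/\alpha\to0$, then $m_\delta\to m^\dagger$ in $\mathcal H$.*

*Proof.* Let $\chi_4\in C_c^\infty(\Omega\setminus D)$ equal one near $y$. Then $u(m)-\chi_4u(m^\dagger)$ solves the wave equation with a smooth source that is independent of $m$ and vanishes near $t=0$. By [2, Theorem 2.11], the data depend continuously on $m$ in $L^\infty$. Weak convergence in $\mathcal H$ implies uniform convergence, so the data map is weakly sequentially continuous. In particular, minimizers exist.

The rest is the standard argument of [9]. Minimality gives
$$\|u(m_\delta)-u^\delta\|^2+\alpha\|m_\delta\|_{\mathcal H}^2\le\delta^2+\alpha\|m^\dagger\|_{\mathcal H}^2 .$$
Every weak limit point fits the data, so it equals $m^\dagger$ by Theorem 4.2 or 4.3. Since $\limsup\|m_\delta\|_{\mathcal H}\le\|m^\dagger\|_{\mathcal H}$, the convergence is strong. ∎

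## 5. Examples.

EXAMPLE 5.1 (a depth-dependent reference model). Let $\Omega\subset\mathbb R^3$ be a ball centered at the origin, with radial $\rho,\lambda,\mu$ and a source at $y\ne0$. Suppose that Assumption 1 holds and that $\mu^2/\rho$ has a nonzero radial derivative on $D$. Let $D$ be connected and lie strictly on one side of a plane through the axis $\mathbb Ry$.

Both $\tau$ and $\mu^2/\rho$ are invariant under rotations about this axis, so $Y$ is azimuthal. It does not vanish on $D$, because a ray from $y$ that leaves the axis is nowhere radial. Assumption 2 therefore holds with $g$ equal to the longitude or its negative.

Assumptions 1 and 2 persist under small smooth variations of $\lambda$ and $\mu$ supported in $D$. This gives an open set of laterally heterogeneous materials. Each of them is distinguished by one earthquake from every competitor, however distant.

EXAMPLE 5.2 (nonuniqueness). Some hypothesis is needed for the joint inversion. Let $\Omega$ be a ball centered at $y=0$, with $\rho=1$, constant $\lambda,\mu$, a smooth wavelet and $M=I$. This is the source geometry of [2, §5.2], with an explosion as mechanism.

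For any radial material, write $\varpi=|x|$ and $p_0=\lambda+2\mu$. Away from the origin, a field $u=U(\varpi,t)\,x/\varpi$ solves the wave equation if and only if
$$U_{tt}=\varpi^{1-d}(\varpi^{d-1}p_0U')'+VU,\qquad V=(d-1)\big((p_0/\varpi)'-2\mu'/\varpi\big). \tag{5.1}$$

Let $R\ne\mathrm{id}$ be a diffeomorphism of the radial interval that is $C^\infty$-close to the identity and equals it near both ends. The substitution
$$\tilde U=(R^{d-1}R'/\varpi^{d-1})^{1/2}\,U(R(\varpi),t)$$
is unitary in $L^2(\varpi^{d-1}d\varpi)$. It turns (5.1) into an equation of the same form, with $\tilde p_0=p_0/(R')^2$ and some potential $\tilde V$. Define $\tilde\mu$ by the second formula in (5.1), with $\tilde\mu=\mu$ near $\partial\Omega$, and put $\tilde\lambda=\tilde p_0-2\tilde\mu$.

Near the origin, $\tilde\mu$ is constant, $\tilde p_0=p_0$, and $u$ is a gradient. Hence $\tilde u=\tilde U\,x/\varpi$ is generated by the same source. It equals $u$ near $\partial\Omega$ for all time. We obtain an infinite-dimensional family of materials with identical seismograms.

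Here the region in which the materials differ encloses the source, and $Y=0$ if $d=3$. The example does not show that either of the two corresponding hypotheses is necessary on its own.

## 6. Conclusion.

For known density and smooth coefficients, one source outside the target determines both Lamé coefficients under Assumptions 1 and 2. With a prescribed Poisson's ratio, Assumption 1 suffices. This covers a smooth counterpart of the single-source experiment in [2, §5.3]. Under Assumption 2 the Poisson's ratio itself is identified by the data, so no prior bounds on it are needed for uniqueness.

The proof gives no stability estimate. It also does not show that a descent method reaches the global minimizers in Corollary 4.5. The information on $\lambda$ enters the converted wave one order lower than that on $\mu$, which may be one reason why joint inversions are difficult in practice. Discontinuous reference models, an unknown density, and caustics of the first arrival inside the target are not covered.
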